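# WHEN THE SEQUENCE MODEL IS AS INFORMATIVE AS THE MIXTURE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when $n$ independent normal observations with unknown fixed means and unit variance can be turned into $n$ independent observations from their average distribution, with total variation error tending to zero. We construct one randomization and bound its error at every mean vector. For arbitrary means in an interval of length $M_n$, the conversion is possible if and only if $\sqrt{2\ln n}-M_n\to\infty$. In the sparse two-point model, with an unknown number of nonzero means of order $n^{1-\beta}$, it is possible at every signal strength. For a given signal strength, the reverse conversion is possible exactly below the variable selection boundary, and we find the limit of the Le Cam distance across that boundary. For a compact continuous family of positive densities satisfying an envelope condition, the conversion is possible if and only if the mixture law of one observation determines that of two observations sharing a parameter.

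*Key words and phrases:* Gaussian sequence model, sparse normal mixture, Le Cam deficiency, compound decision problem, selection boundary.

## §1. Introduction

Two models are in common use for a large collection of noisy means. In the Gaussian sequence model one observes independent variables

$$X_i\sim N(\theta_i,1),\quad i=1,\dots,n,\tag{1}$$

where $\theta\in\mathbb R^n$ is fixed and unknown. In the corresponding normal mixture model one observes

$$Y_1,\dots,Y_n\overset{\text{iid}}{\sim}f_\theta,\qquad f_\theta(x)=\frac1n\sum_{i=1}^n\varphi(x-\theta_i).\tag{2}$$

Questions about the empirical distribution of the means are often posed in (1) and answered in (2). For instance, Wang and Stepanova [21] start from model (1) with $\theta$ in a set of the form

$$\Theta_{n,\beta}(M)=\Big\{M\eta:\ \eta\in\{0,1\}^n,\ c_1n^{1-\beta}\le\sum_j\eta_j\le c_2n^{1-\beta}\Big\}.\tag{3}$$

They then estimate the fraction of nonzero means in the two-point mixture, following Cai et al. [4]. The passage from (1) to (2) amounts to sampling the means with replacement. A statistician cannot do this, because the means are not observed. Resampling the observations instead produces ties, which never occur in (2). In this paper we study when the passage can be carried out from the data.

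The comparison of (1) and (2) goes back to Robbins [16, 17], and it has been made for several particular purposes. Hannan and Robbins [7] and Greenshtein and Ritov [5] compared oracle risks. Polyanskiy and Wu [14] showed that, under convexity and regularity assumptions, the minimax risks for linear functionals are of the same order. Zhang [22] obtained efficiency bounds for sums involving the latent parameters, and these differ from the bounds for their expectations.

The closest work is that of Han and Niles-Weed [6], sharpened by Liang and Han [11]. For means bounded by $M\ge1$, they bound the $\chi^2$-divergence between the randomly permuted sample (1) and the sample (2) by $\exp(O(M^3))$, uniformly in $n$. For fixed $M$ this transfers statements that hold with probability tending to one. It is also shown in [6] that a subsample of size $o(n)$ is then asymptotically iid. These results do not transfer confidence levels, limit laws or exact constants for the full sample, and the bound diverges when $M\asymp\sqrt{\ln n}$.

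We show that the whole sample (2) can be simulated from (1) as long as no mean is isolated, in a sense made precise in Theorem 1. The threshold obtained for the range of the means is sharp (Theorem 2). On the sets (3) the simulation always succeeds, and the selection boundary $M=\sqrt{2\beta\ln n}$ is where the two models cease to be equivalent (Theorem 3). Theorem 4 gives a necessary and sufficient condition for compact nonnormal families under an envelope condition.

We use the following notation. The standard normal density and cdf are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The letters $Z,Z_i,Z_i'$ denote independent standard normal variables. We put $d(P,Q)=\sup_A|P(A)-Q(A)|$ and $\chi^2(p,q)=\int p^2/q-1$. The symbol $\Pi(\nu)$ stands for a Poisson process with intensity $\nu$, and $\mathbb I_D$ for the indicator of $D$. The constants $c,C>0$ are absolute unless stated otherwise, and may change from line to line.

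## §2. Comparison of the sequence model and the mixture model

**2.1. Preliminaries.** Let $U_\theta$ be the law of the unordered sample (1), and let $Q_\theta$ be the law of the sample (2). For a parameter set $\Theta_n$, put $\mathcal U_n=(U_\theta)_{\theta\in\Theta_n}$ and $\mathcal Q_n=(Q_\theta)_{\theta\in\Theta_n}$. Le Cam's deficiency (see [10]) is

$$\delta(\mathcal U_n,\mathcal Q_n)=\inf_K\sup_{\theta\in\Theta_n}d(KU_\theta,Q_\theta),$$

where the infimum is over Markov kernels. The deficiency $\delta(\mathcal Q_n,\mathcal U_n)$ is defined in the same way, and the larger of the two is the Le Cam distance. If $\Theta_n$ is permutation invariant, then keeping the order of the $X_i$ does not change $\delta(\mathcal U_n,\mathcal Q_n)$, since any kernel can be applied after a random permutation.

For a bounded function $g$,

$$\operatorname{Var}\sum_i g(Y_i)-\operatorname{Var}\sum_i g(X_i)=\sum_i\Big(\mathbf Eg(X_i)-\int gf_\theta\Big)^2.$$

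Thus the sample (1) fluctuates too little. We shall replace a small part of it by artificial points whose random intensity supplies the missing covariance.

To estimate that covariance we use the nonparametric maximum likelihood estimator (NPMLE). This is the discrete mixing distribution that maximizes the iid likelihood over all normal location mixtures. Saha and Guntuboyina (Corollary 2.2 in [19]) proved that in model (1) the NPMLE density $\widehat f$ satisfies

$$\mathbf E\int\Big(\sqrt{\widehat f}-\sqrt{f_\theta}\Big)^2\le\frac{CL(\ln n)^2}{n},\quad n\ge2.\tag{4}$$

Here $L=L(\theta)$ is the number of intervals $[a,a+1)$, $a\in\mathbb Z$, that contain a mean.

**2.2. A randomization and an upper bound on its error.** Put $R=\sqrt{\ln n}$ and $\rho=e^{-R/10}$. Let $C_1\ge1$ be the absolute constant of Lemma 2 below.

**Algorithm for the construction of the kernel $K_n$.**

1. Compute the NPMLE density $\widetilde f$ from all the observations, and put $\widetilde\lambda=n\widetilde f$.

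2. Remove each observation independently with probability $\rho$. Compute the NPMLE from the removed observations, with atoms $t_l$ and weights $\pi_l$. Put
$$\widehat\lambda(x)=n\sum_l\pi_l\varphi(x-t_l),\qquad \widehat\kappa(x)=n\sum_l\pi_l\varphi^2(x-t_l),$$
$$D=\big\{x:\ \widehat\kappa(x)\ge6C_1\widehat\lambda(x)(1+\widehat\lambda(x))^{-1/R}\big\}.$$
If nothing was removed, put $D=\varnothing$.

3. Generate $\widehat\xi(x)=\sum_l\sqrt{n\pi_l}\,Z_l'\varphi(x-t_l)$. Add to the remaining observations the points of a Poisson process with intensity $(2\rho\widetilde\lambda+\widehat\xi\,\mathbb I_D)_+$.

4. Draw $n$ of the resulting points without replacement. If there are fewer than $n$ points, return the zero vector.

Define the *isolation index* of $\theta$ by

$$\mathcal I_n(\theta)=\int_{\mathbb R}\min\Big\{\max_i\varphi(x-\theta_i),\ \big(1+nf_\theta(x)\big)^{-1/(40\sqrt{\ln n})}\Big\}\,dx.$$

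It measures the set of points that lie near some mean but near which few observations are expected.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge2$ and all $\theta\in\mathbb R^n$,*

$$d(K_nU_\theta,Q_\theta)\le C\sqrt{\mathcal I_n(\theta)}.$$

**2.3. Sharp conditions.** For unrestricted means in an interval, $K_n$ succeeds whenever any kernel does.

**Theorem 2.** *Let $\Theta_n=[0,M_n]^n$. Then $\delta(\mathcal U_n,\mathcal Q_n)\to0$ if and only if $\sqrt{2\ln n}-M_n\to\infty$, and in this case the error of $K_n$ tends to zero uniformly on $\Theta_n$. If $M_n-\sqrt{2\ln n}\to\infty$, then $\delta(\mathcal U_n,\mathcal Q_n)\to1$.*

On the sparse sets (3), the limits of both deficiencies can be found.

**Theorem 3.** *Fix $0<\beta<1$ and $0<c_1<c_2<\infty$.*

(i) *If $\Theta_n=\bigcup_{M>0}\Theta_{n,\beta}(M)$, then the error of $K_n$ tends to zero uniformly on $\Theta_n$.*

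(ii) *Let $\Theta_n=\Theta_{n,\beta}(M_n)$, where $M_n>0$ and $M_n-\sqrt{2\beta\ln n}\to b\in[-\infty,\infty]$. Put $v=\bar\Phi(b)$. Then $\delta(\mathcal Q_n,\mathcal U_n)$, and hence the Le Cam distance, converges to*

$$d\big(N(0,v),N(0,1)\big).$$

For $M_n=\sqrt{2r\ln n}$, the distance tends to $0$ if $r<\beta$ and to $1$ if $r>\beta$. The proof shows that $v$ is the limiting fraction of nonzero means missed by the Bayes selector. The same critical window appears in the minimax theory of variable selection and multiple testing (see [1, 3]).

Finally, replace $\varphi(x-t)$ in (1) and (2) by densities $p_t(x)$, $t\in\mathcal T$, with respect to a $\sigma$-finite measure on a Euclidean space. Let $\mathcal X$ be the support of this measure.

**Theorem 4.** *Let $\mathcal T$ be a compact metric space and let $p_t(x)$ be positive and continuous on $\mathcal T\times\mathcal X$. Assume that $\int(p^*)^2/p_*<\infty$, where $p^*=\max_tp_t$ and $p_*=\min_tp_t$. Let $\Theta_n=\mathcal T^n$. Then $\delta(\mathcal U_n,\mathcal Q_n)\to0$ if and only if, for all probability measures $G,G'$ on $\mathcal T$,*

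$$\int p_t\,dG=\int p_t\,dG'\quad\Longrightarrow\quad\int p_t\otimes p_t\,dG=\int p_t\otimes p_t\,dG'.\tag{5}$$

Condition (5) holds when the mixing distribution is identifiable. This covers Poisson means in a compact subinterval of $(0,\infty)$ and multivariate normal means in a compact set. It fails for binomial laws with $N$ trials and success probability ranging over an interval: the mixture determines $N$ moments of $G$, whereas (5) requires $2N$.

**2.4. Discussion.** Take any procedure designed for model (2) and apply it to the output of $K_n$. For every loss with values in $[0,1]$, its risk in model (1) differs from its risk in model (2) by at most $C\sqrt{\mathcal I_n(\theta)}$. When this bound tends to zero, asymptotic confidence levels, power functions, limit laws and rates in probability carry over unchanged. By Theorem 3(i), this applies to the estimators of [4] and [21] on the sets (3).

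Lower bounds do not carry over in this direction. Above the selection boundary, the proof of Theorem 3 estimates the number $s$ of nonzero means locally with error $o_P(\sqrt s)$ in model (1). In model (2) this is impossible.

The constants in Theorem 1 are very large, so $K_n$ is a tool for comparing the models and is not proposed for numerical use. We also do not claim that $\mathcal I_n\to0$ is necessary on every parameter set.

## §3. Proof of Theorem 1

**3.1. Distances between unordered samples.** Let $\operatorname{Sym}(q_1,\dots,q_N)$ be the symmetrization of $q_1\otimes\dots\otimes q_N$. The distance between two unordered independent samples equals the distance between their symmetrized densities.

Part (a) of the next lemma uses the argument of [6]; for earlier bounds of this kind see [18]. Bounds like (b) are used in sample amplification [2], where artificial points are also hidden among real ones.

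**Lemma 1.** (a) *Let $f$ be a probability density. Let $q_1,\dots,q_N\in L^2(1/f)$ be complex-valued, with $\int q_i=1$ and $\sum_iq_i=Nf$. Let $\Gamma$ be the Gram matrix of the functions $(q_i-f)/\sqrt N$. If $\|\Gamma\|<1$, then*

$$\int|\operatorname{Sym}(q_1,\dots,q_N)|^2/f^{\otimes N}\le1/\det(I-\Gamma).$$

(b) *If $m$ of the densities $q_1,\dots,q_N$ equal $r$ and the others equal $p$, then*

$$1+\chi^2\big(\operatorname{Sym}(q_1,\dots,q_N),p^{\otimes N}\big)\le\exp\big(m^2\chi^2(r,p)/N\big).$$

(c) *Consider finitely many independent points with subprobability densities $q_i$, the $i$th being absent with probability $1-\int q_i$. Let $\nu\ge0$ be integrable and put $\nu'=\nu+\sum_iq_i$. The union of these points with an independent $\Pi(\nu)$ is within distance $(\sum_i\int q_i^2/\nu')^{1/2}$ of $\Pi(\nu')$.*

**Proof.** (a) The integral equals $(N^N/N!)\operatorname{per}A$, where $A_{ij}=1/N+\Gamma_{ij}$. Since $\Gamma$ annihilates constant vectors, the nonzero eigenvalues of $A$ are $1$ and the nonzero eigenvalues $\gamma_l$ of $\Gamma$. Let $W$ be a circular complex Gaussian vector with covariance $A$. Wick's formula and the inequality of arithmetic and geometric means give

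$$\operatorname{per}A=\mathbf E\prod_i|W_i|^2\le N^{-N}\mathbf E\Big(E_0+\sum_l\gamma_lE_l\Big)^N\le\frac{N!}{N^N}\prod_l\frac1{1-\gamma_l}.$$

Here the $E_l$ are independent standard exponential variables. The last step follows by expanding the power and using $\mathbf EE_l^j=j!$.

(b) The left side equals $\mathbf E(1+\chi^2(r,p))^H$, where $H$ is the size of the intersection of two independent random $m$-subsets of $\{1,\dots,N\}$. By Theorem 4 of [8], replacing $H$ by a $\operatorname{Bin}(m,m/N)$ variable does not decrease this expectation. The bound follows.

Before proving (c), we record a consequence of (a). By Jensen's inequality, the Hellinger affinity is at least $(1+\chi^2)^{-1/2}$. Hence

$$d^2\le1-(1+\chi^2)^{-1}.\tag{6}$$

The quantity $1+\chi^2$ is multiplicative over independent samples, and $\det(I-\Gamma)\ge1-\operatorname{tr}\Gamma$. Suppose that independent observations with densities $p_i$ are split into groups $I_j$, and that in each group the densities are replaced by their average $\bar p_j$. Then the law of the unordered sample moves by a distance $d$ with

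$$d^2\le\sum_j\frac1{|I_j|}\sum_{i\in I_j}\chi^2(p_i,\bar p_j).\tag{7}$$

(c) Treat absence as an extra state, and replace $\Pi(\nu)$ by $N$ independent points with density $\nu/N$. Apply (7) with a single group. Its right side has the form $\int\sum p_i^2/\sum p_i-1$, and the extra state contributes at most $1$ to the integral. It is therefore at most $\sum_i\int q_i^2/\nu'+N^{-1}\int\nu$. Now let $N\to\infty$. □

We also use three standard facts. Below, $\lfloor\cdot\rceil$ denotes rounding to the nearest integer, and $\mathcal W$ denotes the $L^2$-Wasserstein distance.

**(F1)** $d(\operatorname{Poi}(u),\lfloor N(u,u)\rceil)\le Cu^{-1/2}$ and $d(\Pi(\nu),\Pi(\nu'))\le\|\sqrt\nu-\sqrt{\nu'}\|_2$.

**(F2)** Every Gaussian law $P$ on $\mathbb R^k$ satisfies $d(P,N(0,I))\le C\,\mathcal W(P,N(0,I))$. Indeed, if $P$ has mean $a$ and covariance eigenvalues $\sigma_l^2$, then $\mathcal W^2=|a|^2+\sum(\sigma_l-1)^2$. When $\mathcal W\le1/2$, the Kullback–Leibler divergence is at most $C\mathcal W^2$.

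**(F3)** Centered Gaussian laws on a Hilbert space, with covariance operators $\Sigma$ and $\Sigma'$, satisfy $\mathcal W^2\le\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm HS}^2\le\|\Sigma-\Sigma'\|_1$. Here $\|\cdot\|_1$ is the trace norm, and the second inequality is due to Powers and Størmer [15].

**3.2. A bound for a general perturbation.** Let $X_1,\dots,X_n$ be independent with positive densities $p_i$, and put $\lambda=\sum_ip_i$. Partition the indices into sets $I_0,I_1,\dots,I_k$, where $k\ge1$ and $n_j=|I_j|\ge T$ for $j\ge1$. Let $\bar p_j$ be the average density in $I_j$, and put

$$\lambda_+=\sum_{j=1}^kn_j\bar p_j,\qquad\|g\|^2=\int\frac{g^2}{\lambda_+},\qquad\tau_0=\sum_{i\in I_0}\int\frac{p_i^2}{\lambda},\qquad\xi^\circ=\sum_{j=1}^k\zeta_j\bar p_j,$$

with independent $\zeta_j\sim N(0,n_j)$. Let $d_0$ be the distance by which the law of the unordered sample moves when $p_i$ is replaced by $\bar p_j$ for all $i\in I_j$, $j\ge1$.

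Consider the following procedure, for any $\rho\in(0,1/2]$. Remove each observation independently with probability $\rho$. Generate a Gaussian element $g$ of $L^2(1/\lambda_+)$, not necessarily centered, whose law depends on the data only through the removed values. Add $\Pi((2\rho\lambda+g)_+)$ and apply step 4 of the algorithm.

Let $w$ be the Wasserstein distance, in the norm $\|\cdot\|$, between the conditional law of $g$ and the law of $\xi^\circ$. Let $\alpha$ be the probability that the inequality $g\ge-\rho\lambda_+$ fails on a set of positive measure.

**Proposition 1.** *The distance between the law of the output and $(\lambda/n)^{\otimes n}$ is at most*

$$C\Big(d_0+\sqrt{\tau_0}+\sqrt{k\rho}+\frac{k}{\rho\sqrt T}+\mathbf E\min(1,w)+\alpha\Big).$$

**Proof.** We may assume that $\rho\sqrt T\ge2$. We first replace $p_i$ by $\bar p_j$ for $i\in I_j$, $j\ge1$. This changes the law of the output, and each of the last two terms of the bound, by at most $d_0$.

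Condition on the removed indices and values. Let $N_j'$ be the number of remaining observations in $I_j$, and put

$$S^2=\sum_{j=1}^k(N_j'-(1-\rho)n_j)^2/n_j,\qquad\text{so that}\quad\mathbf ES^2\le k\rho.$$

It suffices to treat the case $w\le1$ and $S\le1$. Then $N_j'\ge n_j/4$.

Couple $g$ with $(\zeta_j)$ so that $\mathbf E\|g-\xi^\circ\|^2=w^2$. The coupling can be taken jointly Gaussian, because this expectation involves only first and second moments. Put $\psi=(g-\xi^\circ)/\lambda_+$. Then

$$\mathbf E\sum_jn_j\int\psi^2\bar p_j=w^2.\tag{8}$$

The intensity splits as

$$2\rho\lambda+g=2\rho(\lambda-\lambda_+)+\sum_j\nu_j,\qquad\nu_j=(2\rho n_j+\zeta_j+n_j\psi)\bar p_j.$$

The mass of $\nu_j$ is $m_j=2\rho n_j+V_j$, where $V_j=\zeta_j+n_j\int\psi\bar p_j$. By (8), $\mathbf EV_j^2\le4n_j$.

Let $\mathcal G$ be the event that $g\ge-\rho\lambda_+$ and $|\zeta_j|\le\rho n_j/4$ for all $j$. Unconditionally, $\mathbf P(\mathcal G^c)\le\alpha+4k/(\rho\sqrt T)$. On $\mathcal G$ we have $\psi\ge-5\rho/4$, so $\nu_j\ge\rho n_j\bar p_j/2$ and $m_j\ge1$. On this event, group $j$ consists of $N_j'$ points with density $\bar p_j$ and $N_j''\sim\operatorname{Poi}(m_j)$ points with density $r_j=\nu_j/m_j$.

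*The positions of the new points.* Given $g$ and $(\zeta_j)$, we have

$$m_j^2\chi^2(r_j,\bar p_j)\le n_j^2\int\psi^2\bar p_j,\qquad\mathbf E(N_j'')^2\le2m_j^2.$$

Apply Lemma 1(b) in each group, conditionally on the counts. By (6) and (8), replacing every $r_j$ by $\bar p_j$ costs at most

$$\Big(\mathbf E\,\mathbb I_{\mathcal G}\sum_j(N_j'')^2\chi^2(r_j,\bar p_j)/N_j'\Big)^{1/2}\le\sqrt8\,w.$$

After this replacement, $g$ and $(\zeta_j)$ act on the sample only through the counts $N_j'+N_j''$.

*The counts.* On $\mathcal G$, replace $N_j''$ by $\lfloor m_j+\sqrt{2\rho n_j}Z_j'\rceil$. By (F1) and a comparison of two normal variances, this costs at most

$$C\sum_j\Big((\rho n_j)^{-1/2}+\frac{\mathbf E|V_j|}{\rho n_j}\Big)\le\frac{Ck}{\rho\sqrt T}.$$

We use the same formula outside $\mathcal G$, and read a negative total count as zero. The total count of group $j$ is now the rounding of $(1+\rho)n_j+\sqrt{(1+\rho)n_j}\,H_j$, where

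$$H_j=\frac{N_j'-(1-\rho)n_j+V_j+\sqrt{2\rho n_j}Z_j'}{\sqrt{(1+\rho)n_j}}.$$

The vector $(H_j)$ is Gaussian. By (8),

$$\mathbf E\sum_j(H_j-\zeta_j/\sqrt{n_j})^2\le C(S^2+w^2+k\rho).$$

By (F2) and (F1), the counts can be replaced by independent $\operatorname{Poi}((1+\rho)n_j)$ variables at cost $C(S+w+\sqrt{k\rho}+k/\sqrt T)$.

*The group $I_0$.* Now average over the removed indices and values. We are left with the process $\Pi((1+\rho)\lambda_++2\rho(\lambda-\lambda_+))$ and with independent points of densities $(1-\rho)p_i$, $i\in I_0$. By Lemma 1(c), their union is within $\sqrt{\tau_0}$ of $\Pi((1+\rho)\lambda)$. This process has fewer than $n$ points with probability at most $2/(\rho^2n)\le1/(\rho\sqrt T)$. Otherwise, step 4 turns it into an iid sample from $\lambda/n$. □

**3.3. Local deconvolution.** Put $B=e^{R/40}$, so that $\rho=B^{-4}$. Let $\mu$ and $\widehat\mu$ be positive measures of mass $n$ on $\mathbb R$. Put $\lambda=\varphi*\mu$ and $\kappa=\varphi^2*\mu$, and define $\widehat\lambda,\widehat\kappa$ in the same way. Write

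$$\Lambda=\lambda+\widehat\lambda,\qquad\ell=R^{-1}\ln(1+\Lambda),\qquad\Delta=\widehat\kappa-\kappa.$$

Under the probability measure $\varphi(x-t)\mu(dt)/\lambda(x)$, the mean of $e^{(t-x)^2/2}$ is at most $n/\lambda(x)$. Jensen's inequality gives, as in [9],

$$|\lambda'|\le\lambda\sqrt{2\ln(n/\lambda)}\le\sqrt2R\max(1,\lambda).$$

Therefore

$$|\lambda'|+|\widehat\lambda'|\le3R(1+\Lambda),\qquad|\ell'|\le3.\tag{9}$$

**Lemma 2.** *There are absolute constants $n_0$ and $C_1\ge1$ with the following property. If $n\ge n_0$ and $\int(\widehat\lambda^{1/2}-\lambda^{1/2})^2\le B^7$, then*

$$|\widehat\lambda-\lambda|\le(1+\Lambda)^{3/4}\le\Lambda/3\quad\text{on }\{\ell\ge1\},\tag{10}$$

$$|\Delta|+|\Delta'|\le C_1\Lambda e^{-\ell}\quad\text{on }\mathbb R.\tag{11}$$

**Proof.** The function $q=(\widehat\lambda-\lambda)/(1+\Lambda)$ satisfies $|q|\le1$ and $|q'|\le6R$. Also,

$$(\widehat\lambda^{1/2}-\lambda^{1/2})^2\ge q^2(1+\Lambda)/2.$$

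Integrate over the interval of radius $|q(x)|/(12R)$ about $x$, and use (9). This gives $|q(x)|^3(1+\Lambda(x))\le CRB^7\le B^9$. Since $1+\Lambda\ge B^{40}$ on $\{\ell\ge1\}$, relation (10) follows.

To prove (11), fix $z\in\mathbb R$ and consider the entire function

$$F(\omega)=\int e^{\omega(t-z)}\varphi(t-z)\,(\widehat\mu-\mu)(dt).$$

For real $u$ and $y$,

$$F(u)=e^{u^2/2}(\widehat\lambda-\lambda)(z+u),\qquad|F(u+iy)|\le e^{u^2/2}\Lambda(z+u).$$

The identity $\varphi(u)=\varphi(0)\mathbf Ee^{iZu}$ and its derivative give

$$|\Delta(z)|+|\Delta'(z)|\le\mathbf E(1+2|Z|)|F(iZ)|.\tag{12}$$

Since $|F(iy)|\le\Lambda(z)$, we may assume that $\ell=\ell(z)$ exceeds a large absolute constant.

By (9), we have $|F|\le e^{1.01R\ell}$ on the disc $|\omega|\le4\sqrt\ell$. By (9) and (10), we have $|F|\le e^{0.76R\ell}$ on its real diameter. For $|y|\le2\sqrt\ell$, the harmonic measure of the diameter in the half-disc, seen from $iy$, is at least $1-\frac4\pi\arctan\frac12>0.4$. The two-constants theorem gives

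$$|F(iy)|\le e^{0.91R\ell}\le\Lambda(z)e^{-\ell},\qquad|y|\le2\sqrt\ell.$$

The event $|Z|>2\sqrt\ell$ contributes at most $C\Lambda(z)e^{-2\ell}$ to (12). This proves (11). □

**3.4. Completion of the proof.** Put $\mu=\sum_i\delta_{\theta_i}$, $\varphi_i=\varphi(\cdot-\theta_i)$, $\varphi^*=\max_i\varphi_i$ and $\mathcal I=\mathcal I_n(\theta)$. Then $\lambda=nf_\theta$ and $\kappa\le\varphi^*\lambda$.

Integration over the unit intervals that contain a mean gives $\mathcal I\ge L\min(\varphi(1),1/B)$. We may therefore assume that $n$ is large and that $\mathcal I\le1$. Then

$$L\le B,\qquad1/B\le\mathcal I.$$

*The groups.* Divide each unit interval into $\lceil B^2\rceil$ equal cells, and put $T=B^{15}$. The cells containing at least $T$ means define the groups $I_1,\dots,I_k$, and the other indices form $I_0$. Then $1\le k\le2B^3$ and $|I_0|\le2B^{18}$.

By convexity, $\chi^2(\varphi_i,\bar p_j)\le e^{B^{-4}}-1$ for $i\in I_j$, $j\ge1$. The right side of (7), summed over $j\ge1$, is thus at most $C/B$. Hence

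$$d_0+\sqrt{k\rho}+k/(\rho\sqrt T)\le CB^{-1/2}.\tag{13}$$

On $\{1+\lambda\le B^{40}\}$, the integrand of $\tau_0$ is at most $\varphi^*$, which there equals the integrand of $\mathcal I$. The complement contributes at most $C|I_0|B^{-40}$. So

$$\tau_0\le C\mathcal I.\tag{14}$$

*The estimator.* Given that $m$ observations are removed, their indices form a uniformly chosen $m$-subset. The expected $\chi^2$-divergence of their average density from $f_\theta$ is at most $m^{-1}\int\kappa/\lambda\le2L/m$. Together with (4), this gives, for $m\ge\rho n/2$,

$$\mathbf E\Big[\int(\widehat\lambda^{1/2}-\lambda^{1/2})^2\,\Big|\,m\Big]\le CL(\ln n)^2/\rho\le B^6.$$

So the hypothesis of Lemma 2 holds for $\widehat\mu=n\sum_l\pi_l\delta_{t_l}$ with probability at least $1-2/B$. We fix removed values for which it holds.

On $\{\ell\ge1\}$, relation (10) and the bound on $|I_0|$ give

$$\min(\lambda,\widehat\lambda)\ge\Lambda/3,\qquad\lambda_+\ge\Lambda/6\ge cB^{40}.\tag{15}$$

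Since $\widehat\kappa\le\varphi(0)\widehat\lambda$, the definition of $D$ forces $D\subset\{\ell\ge1\}$. By (11) and (15), on $D$ we have

$$\varphi^*\lambda\ge\kappa\ge6C_1\widehat\lambda e^{-\ell}-C_1\Lambda e^{-\ell}\ge\lambda e^{-\ell}.$$

Consequently,

$$\int_De^{-\ell}\le\int\min(\varphi^*,e^{-\ell})\le\mathcal I.\tag{16}$$

Put $\kappa_+=\sum_{i\notin I_0}\varphi_i^2$, so that $\kappa_+/\lambda_+\le\varphi^*$. On $D^c\cap\{\ell\ge1\}$, relations (11) and (15) give $\kappa_+\le\widehat\kappa+|\Delta|\le C\lambda_+e^{-\ell}$. The bound $\kappa_+\le C\lambda_+e^{-\ell}$ is trivial on $\{\ell<1\}$. Hence

$$\int_{D^c}\kappa_+/\lambda_+\le C\mathcal I.\tag{17}$$

*The size of the perturbation.* Let $x_a$ minimize $\Lambda$ on $J_a=[a,a+1]$, $a\in\mathbb Z$. The function $\Lambda(x)e^{(x-a)^2/2}$ is convex. Therefore

$$\Lambda(u)\le e^{1/2}\Lambda(x)\quad\text{if }x\in J_a\text{ and }u\text{ lies between }x_a\text{ and }x.\tag{18}$$

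It follows that

$$\sup_{J_a}\frac{\widehat\xi^{\,2}}{\Lambda}\le C\Big(\frac{\widehat\xi(x_a)^2}{\Lambda(x_a)}+\int_{J_a}\frac{(\widehat\xi')^2}{\Lambda}\Big).$$

The right side has expectation at most $C$, because $\varphi^2+(\varphi')^2\le C\varphi$. The set $D\subset\{\lambda\ge1\}$ lies within distance $\sqrt2R$ of the means, so it meets at most $B^2$ intervals $J_a$. By (15),

$$\mathbf E\sup_D(\widehat\xi/\lambda_+)^2\le CB^{-38}.$$

Thus, for $g=\widehat\xi\,\mathbb I_D$, Markov's inequality gives

$$\alpha\le C/B.\tag{19}$$

*The Wasserstein distance.* Put $\xi=\sum_iZ_i\varphi_i$, $\xi_+=\sum_{i\notin I_0}Z_i\varphi_i$ and $\zeta_j=\sum_{i\in I_j}Z_i$. Using in turn $\lambda_+\ge n_j\bar p_j$, (17) and (15), we obtain

$$\mathbf E\|\xi^\circ-\xi_+\|^2\le C/B,\qquad\mathbf E\|\xi_+\mathbb I_{D^c}\|^2\le C\mathcal I,\qquad\mathbf E\|(\xi-\xi_+)\mathbb I_D\|^2\le CB^{-22}.$$

It remains to compare $\xi\mathbb I_D$ with $\widehat\xi\,\mathbb I_D$. With $z=(x+y)/2$, we have

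$$\varphi(x-t)\varphi(y-t)=e^{-(x-y)^2/4}\varphi^2(z-t).\tag{20}$$

So the covariance functions of $\widehat\xi$ and $\xi$ differ by $\Psi(x,y)=e^{-(x-y)^2/4}\Delta(z)$. Let $\mathsf A$ be the operator on $L^2(D)$ with kernel $\Psi(x,y)/\sqrt{\Lambda(x)\Lambda(y)}$. By (F3) and (15),

$$w^2\le C(\mathcal I+\|\mathsf A\|_1).$$

Identity (20) and the Cauchy–Schwarz inequality give $\Lambda(z)\le e^{(x-y)^2/8}\sqrt{\Lambda(x)\Lambda(y)}$. Together with (9) and (11), this yields

$$|\Psi(x,y)|+|\partial_1\Psi(x,y)|\le Ce^{-|x-y|}\sqrt{\Lambda(x)\Lambda(y)}\,e^{-(\ell(x)+\ell(y))/2}.\tag{21}$$

Consider the block of $\mathsf A$ with $x\in J_a\cap D$ and $y\in J_b\cap D$, and write

$$\Psi(x,y)=\Psi(x_a,y)+\int_{x_a}^x\partial_1\Psi(u,y)\,du.$$

This represents the block as one rank-one kernel, indexed by $u=x_a$, plus an integral of rank-one kernels over $u\in J_a$.

Put $e_a=\int_{J_a\cap D}e^{-\ell}$. By (18), the $x$-factor of each rank-one kernel has norm at most $C(|J_a\cap D|/\Lambda(u))^{1/2}$. By (21), its $y$-factor has norm at most $Ce^{-|a-b|}(\Lambda(u)e^{-\ell(u)}e_b)^{1/2}$. Since $\ell$ is Lipschitz, the product is at most $Ce^{-|a-b|}\sqrt{e_ae_b}$. By (16),

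$$\|\mathsf A\|_1\le C\sum_{a,b}e^{-|a-b|}\sqrt{e_ae_b}\le C\sum_ae_a\le C\mathcal I.$$

Averaging over the removed values, we get

$$\mathbf E\min(1,w)\le C\sqrt{\mathcal I}.\tag{22}$$

*Conclusion.* Proposition 1, with (13), (14), (19) and (22), proves the theorem for the algorithm in which $\widetilde\lambda$ is replaced by $\lambda$. When $g\ge-\rho\lambda_+$, we have $2\rho\lambda+g\ge\rho\lambda$, and so

$$\Big(\sqrt{(2\rho\widetilde\lambda+g)_+}-\sqrt{2\rho\lambda+g}\Big)^2\le4\rho\min\Big(|\widetilde\lambda-\lambda|,\frac{(\widetilde\lambda-\lambda)^2}{\lambda}\Big)\le C\rho(\widetilde\lambda^{1/2}-\lambda^{1/2})^2.$$

Apply (F1) conditionally on the data and on $g$, and then use (4). The replacement costs at most $\alpha+C\sqrt{\rho L}\ln n\le C/B$. This proves Theorem 1. □

**Remark 1.** Pilot estimation on a part of the sample and passage through a Poisson process are familiar from the theory of asymptotic equivalence (see [12]). Here the pilot estimator has to recover the missing covariance, which is why a deconvolution step is needed.

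## §4. Proofs of Theorems 2–4

**Proof of Theorem 2.** *Sufficiency.* Let $u_n=\sqrt2R-M_n\to\infty$. For $x\in[-u_n/2,M_n+u_n/2]$, put

$$u(x)=\sqrt2R-\max(|x|,|x-M_n|)\ge u_n/2.$$

Then $nf_\theta(x)\ge n\varphi(\sqrt2R-u(x))\ge\varphi(0)e^{Ru(x)/\sqrt2}$. So the integrand of $\mathcal I_n(\theta)$ is at most $Ce^{-u(x)/60}$ on this interval. Outside it, the integral of $\varphi^*$ is at most $2\bar\Phi(u_n/2)$. Hence $\mathcal I_n(\theta)\le Ce^{-u_n/120}$ on $\Theta_n$, and Theorem 1 applies.

*Necessity.* Suppose that $M_n\ge t_n:=\sqrt2R-b$ along a subsequence, for some fixed $b\ge0$. Take $\theta=(t_n,0,\dots,0)$ and $\theta'=(t_n-1,0,\dots,0)$, and fix $y\ge b+1$. In model (1), the log-likelihood ratio of $\theta$ to $\theta'$ has law $N(1/2,1)$ under $\theta$. So every randomized test $\phi$ satisfies

$$\mathbf E_\theta\phi-e^{2y}\mathbf E_{\theta'}\phi\le\bar\Phi(2y-1/2).$$

In model (2), let $A$ be the event that exactly two observations exceed $t_n+y$. The number of exceedances is asymptotically Poisson. Its mean is $\bar\Phi(y)$ under $\theta$, and $\bar\Phi(y+1)\le e^{-y-1/2}\bar\Phi(y)$ under $\theta'$. Hence

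$$\lim\big(Q_\theta(A)-e^{2y}Q_{\theta'}(A)\big)\ge\tfrac12(e^{-1/2}-e^{-1})\bar\Phi(y)^2\ge\bar\Phi(y)^2/10.$$

It follows that, along the subsequence,

$$(1+e^{2y})\liminf\delta(\mathcal U_n,\mathcal Q_n)\ge\bar\Phi(y)^2/10-\bar\Phi(2y-1/2).$$

The right side is positive for large $y$.

*The case $M_n-\sqrt2R\to\infty$.* Fix $k$, and put $b_n=(M_n-\sqrt2R)/(k+1)$ and $a_l=\sqrt2R+lb_n$. Draw $\theta_l\sim N(a_l,3)$ independently for $l\le k$, and set the other means to zero. Then $\theta\in\Theta_n$ with probability tending to one.

Consider the windows $|x-a_l|<b_n/2$. Let $A_\theta$ be the event that both of the following hold:

- at least $k/10$ windows contain exactly two points;
- over these windows, the average squared distance between the midpoint of the two points and $\theta_l$ is at most $0.6$.

In model (2), the window counts are asymptotically independent $\operatorname{Poi}(1)$, and the midpoint errors are asymptotically independent $N(0,1/2)$. So $A_\theta$ has limiting probability at least $1-C/k$.

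In model (1), given the data and the output of any kernel, the $\theta_l$ are independent normal variables with variance $3/4$. The sum of squared errors over $j$ given windows is then stochastically larger than $\frac34\chi_j^2$. So the output lies in $A_\theta$ with probability at most $C/k$. Thus $\liminf\delta(\mathcal U_n,\mathcal Q_n)\ge1-2C/k$ for every $k$. □

**Proof of Theorem 3.** (i) For some $\gamma>0$ and all large $n$, each of the values $0$ and $M$ occurs at least $n^\gamma$ times. Within distance $\sqrt R$ of these values, $nf_\theta\ge n^{\gamma/2}$. Hence

$$\mathcal I_n(\theta)\le4\sqrt R\,e^{-\gamma R/80}+4\bar\Phi(\sqrt R)\to0,$$

and Theorem 1 applies.

(ii) Index the laws by the number $s$ of nonzero means, and take any admissible sequence $s=s_n$. Put $\varepsilon=s/n$ and

$$\pi(x)=\frac{\varepsilon\varphi(x-M_n)}{(1-\varepsilon)\varphi(x)+\varepsilon\varphi(x-M_n)}.$$

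Let $\mathbf E_0$ and $\mathbf E_1$ denote expectations under $N(0,1)$ and $N(M_n,1)$. The log-odds of $\pi(M_n+Z)$ equal $M_nZ+M_n^2/2-\beta\ln n+O(1)$. So $\pi(M_n+Z)$ converges in law to a Bernoulli variable with mean $1-v$. Consequently,

$$\mathbf E_1\pi\to1-v,\qquad\mathbf E_1\pi^2\to1-v,\qquad(n-s)\mathbf E_0\pi^2=s\,\mathbf E_1\pi(1-\pi)=o(s).\tag{23}$$

*Upper bound.* We may assume that $v>0$. Let $N$ be the number of observations in model (2) drawn from the nonz-ero component. The randomly permuted sample (1) is the sample (2) conditioned on $N=s$. Its likelihood ratio with respect to $Q_s$ is therefore

$$\mathcal L_n=Q_s(N=s\mid Y)/Q_s(N=s).$$

Given $Y$, the variable $N$ is a sum of independent Bernoulli variables, with mean $S=\sum_i\pi(Y_i)$ and variance $V=\sum_i\pi(Y_i)(1-\pi(Y_i))$. For such sums (see [13]),

$$\sup_j\big|\sqrt V\,Q_s(N=j\mid Y)-\varphi\big((j-S)/\sqrt V\big)\big|\le C/\sqrt V.$$

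Under $Q_s$, we have $\mathbf ES=s$, $\operatorname{Var}S=s(\mathbf E_1\pi-\varepsilon)$, $\mathbf EV=s(1-\mathbf E_1\pi)$ and $\operatorname{Var}V\le s$. The summands are bounded, so $(S-s)/\sqrt s\to N(0,1-v)$ in law and $V/s\to v$ in probability. Since $Q_s(N=s)\sim\varphi(0)/\sqrt s$, it follows that

$$\mathcal L_n\to v^{-1/2}\exp\big(-(1-v)Z^2/(2v)\big)\quad\text{in law}.$$

The limit is the likelihood ratio of $N(0,v)$ to $N(0,1)$. The total variation distance $\mathbf E(1-\mathcal L_n)_+$ thus tends to $d(N(0,v),N(0,1))$. Since $s_n$ was arbitrary, the kernel that forgets the order gives the upper bound.

*Lower bound.* We may assume that $v<1$. Take $s_0\sim(c_1+c_2)n^{1-\beta}/2$, and define $\varepsilon$ and $\pi$ from $s_0$. Let $s=s_0+\lfloor h\sqrt{s_0}\rfloor$, $h\in\mathbb R$. By (23), in model (1),

$$\widehat h=\frac{\sum_i\pi(X_i)-s_0}{(1-v)\sqrt{s_0}}\to N\Big(h,\frac v{1-v}\Big)\quad\text{in law}.$$

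In model (2), the likelihood ratio of $s$ to $s_0$ for one observation is

$$1+\frac{s-s_0}{s_0}\cdot\frac{\pi-\varepsilon}{1-\varepsilon}.$$

Expanding its logarithm shows that this model is locally asymptotically normal in $h$, with information $1-v$.

Apply $\widehat h$ to the output of any kernel from $\mathcal Q_n$ to $\mathcal U_n$. By the Hájek–Le Cam minimax theorem [10], the worst case over $h$ of the probability of $\sqrt{1-v}\,|\widehat h-h|\le t$ is asymptotically at most $\mathbf P(|Z|\le t)$. Therefore

$$\liminf\delta(\mathcal Q_n,\mathcal U_n)\ge\sup_{t>0}\big(\mathbf P(\sqrt v|Z|\le t)-\mathbf P(|Z|\le t)\big)=d(N(0,v),N(0,1)).\qquad\square$$

**Remark 2.** The limit in Theorem 3 is the classical deficiency between two normal shift experiments with variance ratio $v$ (see [20]).

**Remark 3.** Equivalence below the selection boundary does not require equal nonzero means. Suppose that at most $s$ means are nonzero, that $|\theta_i|\le M$, and that $u=(\sqrt{2\ln(n/s)}-M)/2\to\infty$. Apply (7) with one group, and split the integral at $|x|=M+u$. The squared distance between the two unordered samples is at most

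$$\sum_{\theta_i\ne0}\int\frac{\varphi_i^2}{\lambda}\le2\bar\Phi(u)+\frac s{n-s}e^{(M+u)^2/2}\to0.$$

**Proof of Theorem 4.** Write $f_G=\int p_t\,dG$. In this proof, constants may depend on the family.

*Necessity.* Suppose that (5) fails for $G$ and $G'$, and put $f=f_G=f_{G'}$. By polarization, there is a bounded function $\phi$ such that $t\mapsto\int\phi p_t$ has different variances, $\sigma_G^2$ and $\sigma_{G'}^2$, under $G$ and $G'$.

Draw the $\theta_i$ independently from $G$ or from $G'$. In both cases the $X_i$ are iid with density $f$, so the output of any kernel has the same law. In model (2), however, the central limit theorem applied conditionally on $\theta$ gives

$$n^{-1/2}\sum_i\Big(\phi(Y_i)-\int\phi f\Big)\to N(0,\operatorname{Var}_f\phi+\sigma_G^2)$$

in the first case, and the same limit with $\sigma_{G'}^2$ in the second. So $2\liminf\delta(\mathcal U_n,\mathcal Q_n)$ is at least the distance between two different normal laws.

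*Sufficiency.* We apply Proposition 1 with $p_i=p_{\theta_i}$, and put $f=\lambda/n$. By dominated convergence, $t\mapsto p_t$ is continuous into $\mathbb H=L^2(1/p_*)$. Fix a small $h>0$. Partition $\mathcal T$ into Borel sets $\mathcal T_1,\dots,\mathcal T_J$ whose images have diameter at most $h$, and pick $t_l\in\mathcal T_l$.

The sets containing at least $T=hn/J$ parameters define the groups $I_j$, and the other indices form $I_0$. Then $|I_0|\le hn$, $\lambda_+\ge np_*/2$ and $\tau_0\le Ch$.

We first bound $d_0$. Put $\widetilde p_i=\bar p_j$ for $i\in I_j$, $j\ge1$, and $\widetilde p_i=p_i$ for $i\in I_0$. For $u\in\mathbb C$, apply Lemma 1(a) to $q_i^u=\widetilde p_i+u(p_i-\widetilde p_i)$, and call the Gram matrix $\Gamma_u$. With $c_0=\int p_*$, every real $\phi\in L^2(f)$ satisfies

$$\frac1n\sum_i\Big(\int\phi(\widetilde p_i-f)\Big)^2\le\frac1n\sum_i\Big(\int\phi(\widetilde p_i-p_*)\Big)^2\le(1-c_0)\int\phi^2f.$$

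Hence $\|\Gamma_u\|^{1/2}\le\sqrt{1-c_0}+|u|h\le1-c_0/4$ on the disc $|u|\le c_0/(4h)$. On the same disc, $\operatorname{tr}\Gamma_u\le C$. So the polynomial map $u\mapsto\operatorname{Sym}(q_1^u,\dots,q_n^u)$ is bounded there by $C$ in $L^2(1/f^{\otimes n})$. The Schwarz lemma, applied at $u=1$, gives $d_0\le Ch$.

Next choose, in this order, a compact set $D_1$, a number $A$ and a compact set $D_2$ such that

$$\int_{D_1^c}\frac{(p^*)^2}{p_*}\le h,\qquad A\ge(J/h)^{3/2}\max_{D_1}\frac{p^*}{p_*},\qquad A^2\int_{D_2^c}\frac{(p^*)^2}{p_*}\le h.$$

Put $\rho=A/\sqrt n$. Let $\widehat G$ minimize the distance between $f_G$ and the empirical law of the removed observations, in the metric $\sum_l2^{-l}|\int\phi_l\,d(P-P')|$. Here $(\phi_l)$ is a sequence of functions bounded by $1$ that separates probability measures. By Chebyshev's inequality, the distance between $f_{\widehat G}$ and $f$ tends to zero in probability, uniformly in $\theta$.

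The set of mixing distributions is weakly compact. On it, $G\mapsto f_G$ is continuous both into $\mathbb H$ and into the continuous functions on $D_2$. The operator $\Sigma_G=\int p_t\otimes p_t\,dG$ on $\mathbb H$ depends continuously on $G$ in trace norm, and by (5) it is determined by $f_G$. Let $G_\theta$ be the empirical law of $\theta$. Compactness now gives, uniformly in $\theta$,

$$\|f_{\widehat G}-f\|_{\mathbb H}+\sup_{D_2}|f_{\widehat G}-f|+\|\Sigma_{\widehat G}-\Sigma_{G_\theta}\|_1\to0\quad\text{in probability}.\tag{24}$$

Put $\widehat\xi=\sum_l\sqrt{n\widehat G(\mathcal T_l)}\,Z_lp_{t_l}$, and add a Poisson process whose intensity is the positive part of

$$2\rho n\big(f_{\widehat G}\mathbb I_{D_2}+p^*\mathbb I_{D_2^c}\big)+\widehat\xi\,\mathbb I_{D_1}=:2\rho\lambda+g.$$

The left side does not involve $\theta$, so this defines a kernel.

In the Wasserstein distance on $\mathbb H$, the law of $\widehat\xi/\sqrt n$ is within $h$ of $N(0,\Sigma_{\widehat G})$. The law of $\xi^\circ/\sqrt n$ is within $C\sqrt h$ of $N(0,\Sigma_{G_\theta})$. Since $\lambda_+\ge np_*/2$, relations (F3) and (24) and the choice of $D_1$ and $D_2$ give $w\le C\sqrt h+o_P(1)$.

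The conditional mean of $g$ is nonnegative outside $D_2$, and it is $o_P(\rho\lambda_+)$ uniformly on $D_2$. Also $|\widehat\xi|\le\sqrt n\,p^*(\sum_lZ_l^2)^{1/2}$, so the choice of $A$ gives $\alpha\le Ch+o(1)$. Finally, $k\rho\to0$ and $k/(\rho\sqrt T)\le h$.

Proposition 1 yields $\limsup\delta(\mathcal U_n,\mathcal Q_n)\le C\sqrt h$. Letting $h\to0$ finishes the proof. □
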